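# Exact p-values for a pair of normal measurements with a mean-dependent variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the equality of two normal means can be tested exactly from one observation on each, if the variance is a known function $h$ of the mean. The problem arises in labeled mass spectrometry. For $h$ any finite sum of real exponentials, the answer depends on the component of $\{z\in\mathbb C:\Re h(z)>0\}$ that contains the range of the mean. If this component lies in a horizontal strip, there is an exactly uniform nonrandomized p-value, which is asymptotically equivalent to the plug-in p-value as the noise decreases. Otherwise the sufficient statistic is boundedly complete, and every unbiased test has constant power. Sums of powers are also classified, and there the rationality of the exponents matters. In particular, the log-linear variance function used for iTRAQ data admits an exact p-value, and adding any positive constant to it makes this impossible.

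## 1. Introduction

An iTRAQ experiment may give only one log intensity for a peptide in each of two biological samples. The error variance depends on the unknown abundance, and this dependence is calibrated in a separate experiment. Mandel, Askenazi, Zhang and Marto (2013) fitted three variance functions to such data,

$$e^{\theta_1}\mu^{\theta_2},\qquad e^{\theta_1+\theta_2\mu},\qquad e^{\theta_1+\theta_2\mu}+e^{\theta_3},\tag{1}$$

and found that the fits nearly coincide over most of the range. They then tested for equal abundance. Substituting the average of the pair for the common mean gave a "naive" p-value, which can be anti-conservative. Maximizing over the common mean, directly or by the method of Berger and Boos (1994), gave valid p-values with much less power.

It is natural to ask whether this choice is forced, or whether some p-value is exactly uniform for every value of the common mean. The present paper has two aims. The first is to answer this question for all finite sums of exponentials and to settle the existence of nontrivial exact tests for all finite sums of powers. The second is to show that, for sums of exponentials, exactness costs no power in the small-noise limit whenever it is possible at all. The first two functions in (1) turn out to admit an exact p-value, while the third admits none.

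The null distributions form a curved exponential family. Wijsman (1958) constructed similar tests for such families under polynomial constraints on the natural parameters, by applying a differential operator to a smooth function. Kagan and Palamodov (1967) developed the algebraic theory; see Kagan and Malinovsky (2013) for an account. Linnik (1968) extended the construction to holomorphic constraints satisfying regularity conditions. Our zero-mean statistics are built on their idea.

In the other direction, Messig and Strawderman (1993) found complete curved families among quantal response models. Hoeffding (1977) and Mattner (1993) gave families of other kinds that are boundedly complete but not complete. We know of no earlier necessary and sufficient condition covering the transcendental constraints in (1), and no earlier exact p-value for the log-linear model.

Section 2 states the model and the two theorems. Section 3 applies them to particular variance functions and to estimating equations. Section 4 contains some remarks, and the proofs are given in the appendices.

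## 2. Existence of exact tests

### 2.1. The model

Let

$$Y_j\sim N\big(\mu_j,\varepsilon h(\mu_j)\big),\qquad j=1,2,\qquad\text{independent},\tag{2}$$

where $\mu_1,\mu_2\in[a,b]$ and $a<b$. The function $h$ is known and positive on $[a,b]$, and the known constant $\varepsilon>0$ sets the noise level. The hypothesis is $H_0:\mu_1=\mu_2=\mu$, with $\mu\in[a,b]$ unspecified.

Put $X=(Y_1+Y_2)/2$ and $D=(Y_1-Y_2)/2$. The pair $(X,D^2)$ is sufficient under $H_0$, and its functions are the symmetric functions of $(Y_1,Y_2)$. A test is *exact* at level $\alpha$ if its null rejection probability is $\alpha$ for every $\mu$. An *exact p-value* is a symmetric nonrandomized statistic that is uniform on $[0,1]$ under every null distribution.

Let $G$ be distributed as $\chi^2_1/2$, and write $\bar\Gamma(u)=\Pr(G>u)$. The naive p-value is

$$P^{\rm naive}_\varepsilon=\bar\Gamma\big(D^2/\{\varepsilon h(X)\}\big).$$

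We set it to 1 if $h(X)$ is not a positive number.

Consider a nonconstant function

$$g(z)=\sum_j c_je^{\lambda_jz}$$

with finitely many terms, nonzero real coefficients and distinct real exponents. We call $h$ an *exponential sum* if $h=g$. We call it a *power sum* if $a>0$ and $h(\mu)=g(\log\mu)$. Let $\Omega$ be the component of $\{z\in\mathbb C:\Re g(z)>0\}$ that contains $[a,b]$ in the first case and $[\log a,\log b]$ in the second. We say that $h$ is *confined* if $\Im z$ is bounded on $\Omega$.

### 2.2. Exponential sums

**Theorem 1.** *Let $h$ be an exponential sum.*

*(a) If $h$ is confined, an exact p-value $P_\varepsilon$ exists for every $\varepsilon>0$. These p-values can be chosen so that*

$$\sup_{\mu_1,\mu_2\in[a,b]}E_{\mu_1,\mu_2}\big|P_\varepsilon-P^{\rm naive}_\varepsilon\big|\to0\qquad(\varepsilon\to0).\tag{3}$$

*(b) If $h$ is not confined, $(X,D^2)$ is boundedly complete under $H_0$ for every $\varepsilon>0$.*

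Part (b) is proved in Appendix B, and part (a) in Appendices C and D.

By (3), the test that rejects when $P_\varepsilon\le\alpha$ is consistent against every fixed alternative. Suppose instead that $\mu_1,\mu_2\to\mu$ and $(\mu_1-\mu_2)/\sqrt{2\varepsilon h(\mu)}\to\Delta$. Its power then tends to $\Pr\{|N(\Delta,1)|>z_{1-\alpha/2}\}$, the power of the two-sided test with known variance.

In case (b), every exact test $\phi$, randomized or not, satisfies

$$\phi(y_1,y_2)+\phi(y_2,y_1)=2\alpha\quad\text{a.e.}$$

There is therefore no exact p-value, and no exact test has power above $2\alpha$. An unbiased test is exact, because its power function is continuous. Its powers at $(\mu_1,\mu_2)$ and $(\mu_2,\mu_1)$ are both at least $\alpha$ and add up to $2\alpha$. Thus every unbiased test has power identically $\alpha$.

### 2.3. Power sums

**Theorem 2.** *Let $h$ be a power sum and let $\varepsilon>0$.*

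*(a) The statistic $(X,D^2)$ is boundedly complete under $H_0$ if and only if $h$ is not confined and at least one exponent is irrational.*

*(b) If $h$ is confined, an exact p-value exists.*

*(c) If $h(\mu)=c_0+c_1\mu^\lambda$ with $c_0,c_1>0$ and $\lambda$ irrational, then $(X,D^2)$ is complete under $H_0$.*

The completeness statements are proved in Appendix B, and the existence statements in Appendices C and D. Failure of bounded completeness is equivalent to the existence of a nonconstant symmetric exact test at every level $\alpha\in(0,1)$. Indeed, one adds to $\alpha$ a small multiple of a bounded zero-mean statistic.

## 3. Particular variance functions

### 3.1. Checking the criterion

**Proposition 1.**

*(i) If all exponents are positive, or all are negative, then $h$ is confined.*

*(ii) If $g$ has positive coefficients and a constant term, and its other exponents share one sign, then $h$ is not confined.*

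*(iii) If $g(z)=c_0+c_1e^{\lambda z}+c_2e^{-\lambda z}$ with $c_0,c_1,c_2,\lambda>0$, then $h$ is confined if and only if $c_0\le2\sqrt{c_1c_2}$.*

The proof is in Appendix A. Part (iii) shows that a constant term need not prevent exact testing, and that the transition can occur at a positive threshold.

### 3.2. An application to the iTRAQ models

The table gives the conclusions for the functions in (1), with $\theta_2\neq0$, and for the power function with an added constant. They hold on every interval $[a,b]$, with $a>0$ for the power functions.

| Variance function | Conclusion |
|---|---|
| $e^{\theta_1}\mu^{\theta_2}$ | An exact p-value exists |
| $e^{\theta_1+\theta_2\mu}$ | An exact p-value exists and satisfies (3) |
| $e^{\theta_1+\theta_2\mu}+e^{\theta_3}$ | Boundedly complete; unbiased tests have constant power |
| $e^{\theta_1}\mu^{\theta_2}+e^{\theta_3}$, $\theta_2$ rational | Nonconstant symmetric exact tests exist |
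| $e^{\theta_1}\mu^{\theta_2}+e^{\theta_3}$, $\theta_2$ irrational | Complete |

Mandel et al. worked with the second function, for which $\Omega$ is the strip $|\Im z|<\pi/(2|\theta_2|)$. Under the third function, however small $e^{\theta_3}$ may be, any level-$\alpha$ test whose power exceeds $\alpha$ somewhere must have power below $\alpha$ at some other alternative.

### 3.3. An application to estimating equations

Suppose now that $\theta$ is to be estimated from many control pairs with unrelated means, and take $\varepsilon=1$. An estimating function that avoids incidental parameter bias exactly must have mean zero for every $\mu$. Bonhomme, Jochmans and Weidner (2026) call such functions fully orthogonal.

For the third function in (1), an example is

$$2D^2-e^{\theta_3}-e^{\theta_1+\theta_2X}\cos(\theta_2D).$$

To see this, let $v$ be the variance of each observation. Then $E(2D^2)=v$, $Ee^{\theta_2X}=e^{\theta_2\mu+\theta_2^2v/4}$ and $E\cos(\theta_2D)=e^{-\theta_2^2v/4}$. This is the complex-variable device of Stefanski, Novick and Devanarayan (2005).

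The family is thus boundedly complete but not complete. It has informative unbiased estimating functions, but none of them is bounded. In the last row of the table there are none at all: a zero-mean statistic must be antisymmetric in $(Y_1,Y_2)$, and so cannot distinguish between values of $\theta$.

## 4. Discussion

Theorem 1(a) is an existence result. Randomization is removed by a category argument, and we give no formula for $P_\varepsilon$ and no bound for (3) at the noise level of a particular instrument. The variance function is also treated as known.

Some departure from the usual shape of a rejection region is unavoidable. In the log-linear model with $\theta_2<0$, no exact test of level $\alpha<1/2$ can reject on a whole region $\{X>x_0,\ |D|>d_0\}$. Its null rejection probability is analytic in $\mu$, so it equals $\alpha$ on the entire real line. But the probability of that region tends to $1/2$ as $\mu\to-\infty$.

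The impossibility results concern exact calibration. They do not exclude good conservative or approximate tests. They do extend to experiments with more channels, since Appendix B allows any number of replicates. For an exponential sum that is not confined, a test that is exact under $N(\mu,\varepsilon h(\mu))$ is exact under every normal distribution. Knowing the variance function then adds nothing to the class of exact tests.

## Appendix A: The shape of $\Omega$

Let $c_0$ be the constant term of $g$, or zero if there is none. Let $c_\pm e^{\lambda_\pm z}$ be the term of $g-c_0$ that dominates as $\Re z\to\pm\infty$. Uniformly in $\Im z$,

$$g(z)-c_0\sim c_\pm e^{\lambda_\pm z},\qquad g'(z)\sim\lambda_\pm c_\pm e^{\lambda_\pm z}.\tag{A.1}$$

Call the side $\pm$ *growing* if $\pm\lambda_\pm>0$. On a side that is not growing, $g\to c_0$.

Fix $M$ so that $(g-c_0)/(c_\pm e^{\lambda_\pm z})$ is within $1/2$ of 1 for $\pm\Re z\ge M$. On a growing side, require the same of $g/(c_\pm e^{\lambda_\pm z})$. A *tract at height $y$* is a half-strip

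$$\{\pm\Re z>M,\ |\Im z-y|<\pi/(4|\lambda_\pm|)\}$$

on a growing side, where $c_\pm e^{i\lambda_\pm y}>0$. On each tract $\Re g>0$. Any point with $\pm\Re z>M$ on a growing side and $|\arg g(z)|<\pi/12$ belongs to a tract.

**Lemma 1.** *There is a constant $L$ with the following property. Every nonempty open subset of $\{\Re g>0\}$ contains a point $z_0$ that is joined to a tract by a path on which $\Re g>0$ and $|\Im(z-z_0)|\le L$.*

*Proof.* We first claim that, for some $\delta>0$, $\operatorname{diam}g(\gamma)\ge\delta$ whenever $\gamma$ is a path from a point $z'$ with $|\Re z'|\le M$ to the unit circle about $z'$.

If not, take paths with starting points $z'_n$ and $\operatorname{diam}g(\gamma_n)\to0$. Along a subsequence, $g(z'_n+\cdot)$ converges locally uniformly to a sum $g^*$ with the same exponents and nonzero coefficients. Then $g^*-g^*(0)$ has a zero on every circle $|z|=r\le1$. This is impossible, because $g^*$ is not constant.

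Choose $z_0$ so that the horizontal line through $g(z_0)$ misses $c_0$ and the countably many critical values of $g$. Let $z(s)$, $s\ge0$, be the maximal solution of $\dot z=1/g'(z)$ starting at $z_0$. Then $g(z(s))=g(z_0)+s$.

On a piece of this path contained in $\pm\Re z\ge M$, the argument of $g-c_0$ varies by less than $\pi$. So $\Im z$ varies there by less than $L_0=2+2\pi/\min|\lambda_\pm|$.

A piece whose endpoints differ in height by $L_0$ must therefore meet $|\Re z|\le M$. It then contains a subpath as in the claim, lying in $|\Re z|\le M+1$. This subpath occupies an interval of length at least $\delta$ within $0\le s\le M'$, where $M'=\sup_{|\Re z|\le M+1}|g|$. There are at most $M'/\delta$ nonoverlapping pieces of this kind. Hence $|\Im(z(s)-z_0)|\le(M'/\delta+1)L_0$.

The maximal solution leaves every compact set, so $\Re z(s)$ tends to $+\infty$ or to $-\infty$. Since $g(z(s))$ stays away from $c_0$, that side is growing. Thus $g(z(s))\to\infty$ and $\arg g(z(s))\to0$, and the path enters a tract. ∎

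The domain $\Omega$ is symmetric about the real axis. If $h$ is not confined, $\Omega$ meets every horizontal line. Apply Lemma 1 near points of $\Omega$ at heights $kL'$, $k=1,2,\ldots$, with $L'$ large. This shows that

$$\Omega\text{ contains disjoint tracts at heights }y_k=kL'+O(1).\tag{A.2}$$

*Proof of Proposition 1.* For (i), suppose that the exponents are positive; the other case follows by reflection. By (A.1), $\Re g<0$ on left half-strips at arbitrarily large heights. Lemma 1, applied to $-g$, joins such a half-strip to a right half-strip on which $\Re g<0$, with a bounded change in height. We obtain a curve of bounded height in the upper half-plane, running from $\Re z=-\infty$ to $\Re z=+\infty$, on which $\Re g<0$. This curve and its mirror image confine $\Omega$.

In (ii), $\Re g>0$ on the real axis and on a left or right half-plane.

For (iii), note that

$$\Re g(x+iy)=c_0+(c_1e^{\lambda x}+c_2e^{-\lambda x})\cos\lambda y.$$

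If $c_0\le2\sqrt{c_1c_2}$, this is nonpositive on the lines $y=\pm\pi/\lambda$. Otherwise it is positive on the real axis and on the vertical line through the minimum of $g$ on $\mathbb R$. ∎

## Appendix B: Completeness

Absorb $\varepsilon$ into $g$, and write $\mathbb H=\{v:\Re v>0\}$. For a bounded measurable $f$ on $\mathbb R^n$, the function

$$F(\mu,v)=(2\pi v)^{-n/2}\int f(y)\exp\Big\{-\sum_j(y_j-\mu)^2/(2v)\Big\}\,dy$$

is holomorphic on $\mathbb C\times\mathbb H$. Assume that $F(\mu,h(\mu))=0$ on $[a,b]$. It suffices to prove that $F\equiv0$. When $n=2$ and $f$ is symmetric, completeness of the full normal family then gives $f=0$ a.e.

*Proof of Theorem 1(b).* By analytic continuation, $F(z,g(z))=0$ throughout $\Omega$. Fix $r\in\mathbb R$ and $\xi>0$, and define

$$\begin{aligned}
B(v)&=v^{-n/2}e^{-n\xi^2v/2}F(r+i\xi v,v)\\
&=(2\pi)^{-n/2}v^{-n}\int f(y)\exp\Big\{-\sum_j\frac{(y_j-r)^2}{2v}+i\xi\sum_j(y_j-r)\Big\}\,dy.
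\end{aligned}$$

Since $\Re(1/v)=\Re v/|v|^2$, we have $|B(v)|\le\sup|f|\,(\Re v)^{-n/2}$. In particular, $B$ is bounded on $\Re v>1$.

Consider the $k$th tract in (A.2), with dominant term $ce^{\lambda z}$, and write

$$z=iy_k+\lambda^{-1}\log\{y_k/(\xi|c|)\}+\zeta.$$

As $k\to\infty$, locally uniformly in $\zeta$,

$$\xi g(z)/y_k-e^{\lambda\zeta}\to0,\qquad (z-r)/(iy_k)\to1.$$

By Rouché's theorem, for large $k$ the equation $z=r+i\xi g(z)$ has a root $z_k$ with $\zeta=o(1)$. This root lies in the tract, and hence in $\Omega$.

It follows that $B$ vanishes at the distinct points $v_k=g(z_k)\sim kL'/\xi$. These points violate the Blaschke condition for the half-plane $\Re v>1$, because

$$\sum_k\frac{\Re v_k-1}{1+|v_k-1|^2}=\infty.$$

Therefore $B\equiv0$. As $r$, $\xi$ and $v$ vary, the points $(r+i\xi v,v)$ fill the open set $\{\Im\mu>0\}\times\mathbb H$. So $F\equiv0$. ∎

*Proof of the "if" part of Theorem 2(a).* Now $F(e^z,g(z))=0$ on $\Omega$. Let $v$ be real and large. By (A.1) and Rouché's theorem, every tract in (A.2) contains a root $z_k$ of $g(z)=v$ near $iy_k+\lambda^{-1}\log(v/|c|)$. Thus $F(\cdot,v)$ vanishes on the bounded sequence $e^{z_k}$.

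Two terms of this sequence can coincide only if $g(z+2\pi il)=g(z)=v$ for some $z$ and some integer $l\ne0$. Since one exponent is irrational, $g(\cdot+2\pi il)-g$ is not identically zero. Coincidences therefore occur for at most countably many $v$.

For every other large $v$, the zeros of the entire function $F(\cdot,v)$ accumulate, and it vanishes identically. Hence $F\equiv0$. ∎

*Proof of Theorem 2(c).* Assume only that $f$ is integrable under the null distributions. Put $v^*=\max_{[a,b]}h>c_0$. Then $F$ is holomorphic on $\mathbb C\times W$, where $W=\{v:\Re(1/v)>1/v^*\}$ is a disc containing $c_0$.

The set $g^{-1}(W)$ is connected, being the preimage of a punctured disc under an exponential map. It contains the interior of $[\log a,\log b]$, so $F(e^z,g(z))=0$ on it.

The shifts $z\mapsto z+2\pi ik/\lambda$, $k\in\mathbb Z$, preserve $g(z)$ and move $e^z$ through infinitely many points of a circle. Thus $F(\cdot,v)\equiv0$ for every $v\in W\setminus\{c_0\}$. Completeness of the normal family on an open parameter set finishes the proof. ∎

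## Appendix C: Bounded statistics with mean zero

Put $U=D^2/\varepsilon$ and $\mathcal Z=\mathbb R\times(0,\infty)$. Under $H_0$, the variables $X$ and $U$ are independent, with

$$X\sim N(\mu,t),\qquad U\sim G/\tau,\qquad\text{where }\tau=1/h(\mu),\quad t=\varepsilon/(2\tau).$$

Let $\mathcal N_\varepsilon$ be the space of bounded continuous functions $\psi$ on $\mathcal Z$ such that $E\psi(X,U)=0$ under every null distribution. Distances from $\mathcal N_\varepsilon$ are taken in the supremum norm. Below, $\tau$ ranges over $\mathbb H$, and $t$ always denotes $\varepsilon/(2\tau)$.

### C.1. Unbiased estimation of a function of the variance

Fix a finite set $S\subset\overline{\mathbb H}$ containing 0, and let $\rho(\tau)=\operatorname{dist}(\tau,S)\le|\tau|$. For holomorphic $K$, define

$$[K]=|K|+\rho|K'|,\qquad\|K\|=\sup_{\mathbb H}[K].$$

Note that $[K_1K_2]\le[K_1][K_2]$.

**Lemma 2.** *Let $K$ be holomorphic on $\mathbb H$ and real on $(0,\infty)$, with $\|K\|<\infty$. There is a unique bounded continuous function $K^\vee$ on $(0,\infty)$ such that $EK^\vee(G/\tau)=K(\tau)$ for all $\tau>0$. Moreover $\sup|K^\vee|\le C\|K\|$, where $C$ depends only on $S$.*

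*Proof.* Cauchy's estimate gives $|K'|\le\|K\|/\max(\rho,\Re\tau)$. Hence $A=(\pi/\tau)^{1/2}K$ satisfies

$$|A'(\tau)|\le C\|K\|\,|\tau|^{-1/2}\sum_{\sigma\in S}|\tau-i\Im\sigma|^{-1}.$$

Hölder's inequality with exponents $3$ and $3/2$ yields $\int_{\Re\tau=s}|A'|\,|d\tau|\le C\|K\|s^{-1/2}$. Define

$$k(u)=-\frac1{2\pi i}\int_{\Re\tau=s}A'(\tau)e^{\tau u}\,d\tau.$$

This continuous function does not depend on $s>0$, and it vanishes for $u\le0$. Taking $s=1/u$ gives $|k(u)|\le C\|K\|\sqrt u$.

By Fourier inversion, $k$ has Laplace transform $-A'$. Integrating from $\tau$ to $\infty$ shows that $k(u)/u$ has Laplace transform $A$. The density of $G/\tau$ is $\{\tau/(\pi u)\}^{1/2}e^{-\tau u}$, so $K^\vee=k/\sqrt u$ has the required properties. Uniqueness follows from that of the Laplace transform. ∎

If $K(x,\tau)$ is jointly continuous and $\sup_x\|K(x,\cdot)\|<\infty$, the same formula shows that $K^\vee(x,u)$ is bounded and jointly continuous.

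We record two elementary estimates. First, let $\beta\in C_c^\infty(0,\infty)$ and $\kappa(\tau)=E\beta(G/\tau)$. Then $\kappa$ extends to $\mathbb H$, and integration by parts gives

$$|(\tau\partial_\tau)^j\kappa|\le C_{jl}|\tau|^{1/2}(1+|\tau|)^{-l}\qquad(j,l\ge0).\tag{C.1}$$

Second, let $\chi_s=\tau/(\tau+s)$ for $s>0$. Since $\tau\chi_s'=\chi_s(1-\chi_s)$, for $p=1/2$ or a positive integer we have

$$[\chi_s^p]\le C\min(1,|\tau|/s)^p,\qquad[1-\chi_s^p]\le C\min(1,s/|\tau|).\tag{C.2}$$

### C.2. Relations between the mean and the variance

Call $Q(\mu,\tau)=\sum_{j=0}^qA_j(\tau)\mu^j\not\equiv0$ a *relation* if the following hold:

- The $A_j$ are holomorphic on $\mathbb H$ and real on $(0,\infty)$.
- For some integer $N\ge1$, $[A_j]\le C(|\tau|+1/|\tau|)^N$.
- $Q(\mu,1/h(\mu))=0$ on $[a,b]$.

Let $R(x,\tau)$ be smooth and compactly supported in $x$, holomorphic in $\tau$, and real for $\tau>0$. Put

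$$K=Q(x-t\partial_x,\tau)R.\tag{C.3}$$

For $X\sim N(\mu,t)$, Stein's identity gives $E\{XR-t\partial_xR\}=\mu ER$. Iterating, we obtain

$$EK(X,\tau)=Q(\mu,\tau)\,ER(X,\tau).\tag{C.4}$$

Consequently, $K^\vee\in\mathcal N_\varepsilon$ whenever $\sup_x\|K\|<\infty$.

**Lemma 3.** *If $h$ is confined, then $1/g:\Omega\to\mathbb H$ is proper, of some finite degree $q\ge1$. Let $z_1(\tau),\ldots,z_q(\tau)$ be the preimages of $\tau$, with multiplicity. For a suitable $S$, we have $\rho|z_i'|\le C$ off $S$. The polynomial $\prod_i(\mu-z_i)$ for an exponential sum, or $\prod_i(\mu-e^{z_i})$ for a power sum, is a relation.*

*Proof.* Suppose that $\Omega$ is unbounded on a side that is not growing. Then $c_0\ge0$. If $c_0>0$, then $\Omega$ contains a half-plane, which is excluded. So $c_0=0$.

By (A.1), it follows that $g\sim c_\pm e^{\lambda_\pm z}$ and $g'/g\to\lambda_\pm$ as $z\to\infty$ in $\Omega$. In particular,

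$$|z|\le C\big(1+\big|\log|g(z)|\big|\big)\quad\text{on }\Omega.\tag{C.5}$$

Together with $\Re g=0$ on $\partial\Omega$, this proves properness.

Let $S$ consist of 0 and the values $1/g(z)$ at the points $z\in\overline\Omega$ where $g'(z)=0\ne g(z)$. By (A.1), $S$ is finite. We claim that $\rho(1/g)\le C|(1/g)'|$ on $\Omega$.

For large $|z|$, and near a zero of $g$, this follows from $\rho(1/g)\le|1/g|$. Near a critical point $z_0$ with $g(z_0)\neq0$, it follows from $|1/g(z)-1/g(z_0)|\le C|(1/g)'(z)|$. Near any other point of $\overline\Omega$ it is immediate. Compactness proves the claim, and so $\rho|z_i'|\le C$.

Symmetric polynomials in the $z_i$, or in the $e^{z_i}$, are holomorphic on $\mathbb H$. They are real for $\tau>0$, by the symmetry of $\Omega$. The growth bound follows from (C.5) and the bound on $z_i'$. Finally, when $\tau=1/h(\mu)$, one of the $z_i$ equals $\mu$ or $\log\mu$, respectively. ∎

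*Proof of the "only if" part of Theorem 2(a).* If $h$ is confined, Lemma 3 provides a relation. If all exponents are rational, $h$ is algebraic, and there is a relation that is a real polynomial in $(\mu,\tau)$.

In either case, take $R=w(x)\{\tau/(1+\tau)^2\}^{N+q}$ in (C.3), where $w\in C_c^\infty(\mathbb R)$ is nonnegative and nonzero. Then $\sup_x\|K\|<\infty$, so $K^\vee\in\mathcal N_\varepsilon$. By (C.4), $K^\vee$ has nonzero expectation at any real $(\mu,\tau)$ with $\tau>0$ and $Q(\mu,\tau)\ne0$. It is therefore not zero a.e. ∎

### C.3. Two approximation lemmas

From now on $h$ is confined, and $Q$ is the monic relation of Lemma 3.

**Lemma 4.** *For fixed $\varepsilon$ and any $f\in C_c(\mathcal Z)$, the distance of $f(x,u)\cos\omega x$ from $\mathcal N_\varepsilon$ tends to zero as $\omega\to\infty$.*

*Proof.* By uniform approximation and linearity, we may take $f=w(x)\beta(u)$ with $w\in C_c^\infty(\mathbb R)$ and $\beta\in C_c^\infty(0,\infty)$. Let $\kappa$ be as in (C.1). In (C.3), use

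$$R=(-\omega t)^{-q}\cos(\omega x-q\pi/2)\,w(x)\kappa(\tau)\chi_s^N.$$

The term of $K$ in which $q$ derivatives fall on the cosine is $\cos(\omega x)\,w\kappa\chi_s^N$.

Every other term is a function of $x$ that is uniformly $O(1/\omega)$, multiplied by $A_j\tau^l\kappa\chi_s^N$ for some $0\le l\le q$. This last factor has finite norm by (C.1) and (C.2). The same bounds give $\|\kappa(1-\chi_s^N)\|\le C\sqrt s$.

By Lemma 2, $K^\vee$ is within $C\sqrt s+C_s/\omega$ of $f\cos\omega x$. Let $\omega\to\infty$ and then $s\to0$. ∎

**Lemma 5.** *Let $h$ be a confined exponential sum, let $w\in C_c^\infty(\Omega\cap\mathbb R)$ and let $0<\eta\le1$. Suppose that $\beta=\beta_\infty+\beta_c$, where $\beta_\infty$ is a constant, $\beta_c\in C_c^\infty(0,\infty)$ and $E\beta(G)=0$. Then the distance of*

$$w(x)e^{-\eta\varepsilon u}\beta(u/h(x))$$

*from $\mathcal N_\varepsilon$ tends to zero as $\varepsilon\to0$.*

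*Proof.* Let $\kappa(\tau)=E\beta_c(G/\tau)$, and put

$$K_0(x,\tau)=w(x)\{\beta_\infty+\kappa(\tau h(x))\}.$$

The factor in braces vanishes when $\tau h(x)=1$.

The quotient $Q(z,\tau)/\{\tau g(z)-1\}$ is holomorphic on $\Omega\times\mathbb H$, because $Q$ vanishes on the graph $\tau=1/g(z)$. It has no zeros, because for each $\tau$ its numerator and denominator have the same zeros in $\Omega$, with the same multiplicities. Hence $K_0/Q$ is smooth in $x$ and holomorphic in $\tau$.

For $0<\delta\le1$, take

$$R=\chi K_0/Q,\qquad\chi=\chi_{\eta\varepsilon}^{1/2}\chi_{\delta\varepsilon}^q.$$

Moving all derivatives in (C.3) to the right gives

$$K=\chi K_0+\sum_{1\le k+2l\le q}\frac{(-t)^{k+l}\chi}{2^lk!\,l!}\,R_{kl},\qquad R_{kl}=(\partial_x^{k+2l}Q)\,\partial_x^k(K_0/Q).\tag{C.6}$$

*The remainder.* We claim that, uniformly in $x$,

$$[R_{kl}]\le C/\log(2+1/|\tau|).\tag{C.7}$$

On compact subsets of $\mathbb H$ this follows from smoothness. Outside a sufficiently large compact subset, the $z_i(\tau)$ are distinct and stay a fixed distance from $\operatorname{supp}w$. Also $1/|\tau|=|g(z_i)|\le Ce^{C|z_i|}$. Therefore $|x-z_i|\ge c\log(2+1/|\tau|)$ for $x\in\operatorname{supp}w$. By Lemma 3, $[1/(x-z_i)]\le C/\log(2+1/|\tau|)$.

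Now $R_{kl}$ is a polynomial in the $1/(x-z_i)$ with no constant term. Its coefficients are linear combinations of $K_0$ and its $x$-derivatives, which have bounded norms by (C.1). This proves (C.7).

Since $t\chi_{\delta\varepsilon}=(1-\chi_{\delta\varepsilon})/(2\delta)$ and $1\le k+l\le q$, the bounds (C.2) give

$$[t^{k+l}\chi]\le C\delta^{-q}\min(1,\varepsilon/|\tau|).$$

Considering $|\tau|\le\sqrt\varepsilon$ and $|\tau|>\sqrt\varepsilon$ separately, we find that for small $\varepsilon$ the sum in (C.6) has norm at most $C\delta^{-q}/\log(1/\varepsilon)$.

*The main term.* By (C.1) and (C.2), uniformly for $x\in\operatorname{supp}w$,

$$\|\chi-\chi_{\eta\varepsilon}^{1/2}\|\le C\sqrt{\delta/\eta},\qquad\|(1-\chi)\kappa(\tau h(x))\|\le C\sqrt\varepsilon.$$

Moreover $(\chi_{\eta\varepsilon}^{1/2})^\vee=e^{-\eta\varepsilon u}$. Choose $\delta=\{\log(1/\varepsilon)\}^{-1/(q+1)}$. Lemma 2 then shows that $K^\vee\in\mathcal N_\varepsilon$ and that, uniformly on $\mathcal Z$,

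$$K^\vee=w(x)\{\beta_\infty e^{-\eta\varepsilon u}+\beta_c(u/h(x))\}+o(1).$$

Since $\beta_c$ has compact support, multiplying the second term by $e^{-\eta\varepsilon u}$ changes it by $O(\varepsilon)$. ∎

## Appendix D: Construction of the p-value

### D.1. Removing the randomization

Nonrandomized similar tests were constructed for the Behrens–Fisher problem by Linnik, Romanovskii and Sudakov (1964). Here we use instead the Baire category method for differential inclusions, due to Cellina (1980), in the form used by De Lellis and Székelyhidi (2009).

Fix $\varepsilon$. A *rule* is a vector $(\pi_1,\ldots,\pi_k)$ of functions on $\mathcal Z$, where $k$ is a power of 2, such that

$$\sum_i\pi_i=1,\qquad\inf\pi_i>0,\qquad\pi_i-1/k\in\mathcal N_\varepsilon.$$

A rule defines a randomized p-value: select $i$ with probability $\pi_i(X,U)$, and draw $p$ uniformly from the cell $((i-1)/k,i/k]$. This p-value is uniform under $H_0$. Halving all the cells, and splitting each $\pi_i$ equally, gives a rule with the same randomized p-value. Constant rules show that rules exist.

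Let $\nu$ be the null law of $(X,U)$ at $\mu=a$. Identify a rule with the joint law $m$ of $(X,U,p)$ under $\nu$, and let $\mathcal M$ be the weak closure of these laws. They all have first marginal $\nu$, so $\mathcal M$ is compact and metrizable.

Because that marginal is fixed, Lusin's theorem shows that

$$m\mapsto\int\ell(x,u)\,\varphi(x,u,p)\,dm\tag{D.1}$$

is continuous whenever $\ell\in L^1(\nu)$ and $\varphi$ is bounded, measurable and continuous in $p$. Taking $\ell$ to be a null likelihood ratio, we see that the conditional law $m(\cdot\mid x,u)$ of every $m\in\mathcal M$ is again a randomized p-value that is uniform under $H_0$.

**Lemma 6.** *The laws $m$ for which $m(\cdot\mid x,u)$ is $\nu$-a.e. a point mass are dense in $\mathcal M$.*

*Proof.* For a dyadic interval $I$, put $s_I=m(I\mid x,u)$ and

$$V_I(m)=\int s_I(1-s_I)\,d\nu=|I|-\int s_I^2\,d\nu.$$

The second marginal of every $m$ is uniform, so $m\mapsto s_I$ is continuous into $L^2(\nu)$ with its weak topology. Hence $V_I$ is upper semicontinuous, and the sets $\{V_I<\delta\}$ are open. We show that they are dense.

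Let $O\subset\mathcal M$ be nonempty and open, and let $V^*$ be the infimum of $V_I$ over the rules in $O$. Take a rule $m\in O$, refined so that $I$ is a union of cells. Let $e_i$ indicate whether cell $i$ lies in $I$.

Take $f\in C_c(\mathcal Z)$ with $0\le f\le1$. By Lemma 4, for large $\omega$ there is a rule $m_\omega$ with components

$$\pi_i+\tfrac12f\pi_i(e_i-s_I)\cos\omega x+o(1),$$

where the error is uniform. Indeed, the displayed perturbations sum to zero, so their approximations from $\mathcal N_\varepsilon$ can be chosen to sum to zero too. Each new component is at least $\pi_i/2-o(1)$.

This changes $s_I$ by $\frac12fs_I(1-s_I)\cos\omega x+o(1)$. The Riemann–Lebesgue lemma gives $m_\omega\to m$ and

$$V_I(m_\omega)\to V_I(m)-\frac18\int f^2s_I^2(1-s_I)^2\,d\nu.$$

Letting $f$ increase to 1 and using Jensen's inequality, we obtain $V^*\le V_I(m)-V_I(m)^2/8$. Now let $V_I(m)\to V^*$. This gives $V^*=0$, as required.

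By Baire's theorem, the set on which $V_I=0$ for every dyadic $I$ is dense. For such $m$, the conditional law a.e. gives each dyadic interval mass 0 or 1, and so is a point mass. ∎

The location of this point mass is a measurable function of $(X,U)$, and it is an exact p-value. This proves Theorem 2(b) and the first assertion of Theorem 1(a).

### D.2. Proof of (3)

Let $\ell_{\mu_1,\mu_2}$ be the density of $(X,U)$ under (2) with respect to $\nu$, and define

$$r_\varepsilon(m)=\sup_{\mu_1,\mu_2\in[a,b]}\int\ell_{\mu_1,\mu_2}\,|p-P_\varepsilon^{\rm naive}|\,dm.$$

By Scheffé's lemma these densities form a compact subset of $L^1(\nu)$. It follows from (D.1) that $r_\varepsilon$ is continuous on $\mathcal M$. By Lemma 6, it is enough to show that the infimum of $r_\varepsilon$ over rules tends to zero.

Fix $\eta\in(0,1)$ and a power of two $k\ge4$. Choose a smooth function $\varphi\ge0$ of period 1 such that:

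- $\varphi=1$ near the integers;
- $\varphi=0$ at distance $1/k$ or more from the integers;
- $\sum_{i=1}^k\varphi(p-i/k)=1$ for all $p$.

Put $\gamma_i(u)=\varphi\{\bar\Gamma(u)-(i-1)/k\}$. Then $\sum_i\gamma_i=1$ and $E\gamma_i(G)=1/k$. Each $\gamma_i$ is a constant plus a function in $C_c^\infty(0,\infty)$.

Choose $w\in C_c^\infty(\Omega\cap\mathbb R)$ with $0\le w\le1$ and $w=1$ on a neighborhood of $[a,b]$. For small $\varepsilon$, Lemma 5 provides a rule with

$$\pi_i=\frac1k+(1-\eta)w(X)e^{-\eta D^2}\Big\{\gamma_i\big(U/h(X)\big)-\frac1k\Big\}+o(1),$$

where the error is uniform. As before, the approximations can be chosen to sum to zero, and $\pi_i\ge\eta/k-o(1)$.

Up to $o(1)$ in total variation, this rule selects its cell from the probabilities $\gamma_i(U/h(X))$ with probability $(1-\eta)w(X)e^{-\eta D^2}$, and uniformly otherwise. In the first case $|p-P^{\rm naive}_\varepsilon|\le2/k$, unless $P^{\rm naive}_\varepsilon>1-1/k$.

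When $X\in\operatorname{supp}w$, the latter event implies $|D|\le C\sqrt\varepsilon/k$. This has probability at most $C/k$, since $D$ is normal with variance at least a constant times $\varepsilon$. Finally, $w(X)=1$ and $|D|\le b-a$ with probability tending to one, uniformly in $(\mu_1,\mu_2)$. Hence these rules satisfy

$$\limsup_{\varepsilon\to0}r_\varepsilon\le\eta\{1+(b-a)^2\}+C/k,$$

with $C$ independent of $k$ and $\eta$. Letting $\eta\to0$ and $k\to\infty$ completes the proof of Theorem 1. ∎

## References

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89** 1012–1016.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Cellina, A. (1980). On the differential inclusion $x'\in[-1,+1]$. *Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.* **69** 1–6.

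De Lellis, C. and Székelyhidi, L., Jr. (2009). The Euler equations as a differential inclusion. *Ann. of Math.* **170** 1417–1436.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.* **5** 278–291.

Kagan, A. M. and Malinovsky, Y. (2013). On the Nile problem by Sir Ronald Fisher. *Electron. J. Stat.* **7** 1968–1982.

Kagan, A. M. and Palamodov, V. P. (1967). Incomplete exponential families and minimum variance unbiased estimators, I. *Theory Probab. Appl.* **12** 36–46.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* Amer. Math. Soc., Providence, RI.

Linnik, Yu. V., Romanovskii, I. V. and Sudakov, V. N. (1964). A nonrandomized homogeneous test in the Behrens–Fisher problem. *Dokl. Akad. Nauk SSSR* **155** 1262–1264.

Mandel, M., Askenazi, M., Zhang, Y. and Marto, J. A. (2013). Variance function estimation in quantitative mass spectrometry with application to iTRAQ labeling. *Ann. Appl. Stat.* **7** 1–24.

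Mattner, L. (1993). Some incomplete but boundedly complete location families. *Ann. Statist.* **21** 2158–2162.

Messig, M. A. and Strawderman, W. E. (1993). Minimal sufficiency and completeness for dichotomous quantal response models. *Ann. Statist.* **21** 2149–2157.

Stefanski, L. A., Novick, S. J. and Devanarayan, V. (2005). Estimating a nonlinear function of a normal mean. *Biometrika* **92** 732–736.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* **29** 1028–1045.
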